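\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ex}{\mathrm{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\title{Numerical Stability of Adaptive Gaussian Predictive Process Approximation in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the conditioning of the adaptive Gaussian predictive process. Its knots are chosen by a pivoted Cholesky factorization, which stops when the residual standard deviation falls to a tolerance $\kappa$. \citet{tokdar11} suggested that this rule halts before the covariance matrix of the knots turns ill conditioned. For a general covariance this is false, since the smallest eigenvalue can fall below $\kappa^2$ by a factor exponential in the number of knots. We prove that it is true, with the best possible exponent, for the square-exponential covariance and a class of other analytic covariances in every fixed dimension. The smallest eigenvalue is at least $\kappa^{2+o(1)}$, and the kriging weights have norm at most $\kappa^{-o(1)}$. Both bounds are uniform in the candidate points, the number of knots, and the range, anisotropy and spatially varying amplitude of the process. The proof rests on a second result, which relates the number of knots to the tolerance. For the square-exponential covariance on any set of points in $\R^p$, asking for $j$ times as many digits of accuracy multiplies the number of knots by $O(j^{p+1})$.
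\end{abstract}

\section{Introduction}

Gaussian process models for large data sets are often fitted through a low rank approximation. The predictive process \citep{banerjee08} replaces the process by its conditional expectation given its values at $m$ knots. The adaptive version of \citet{tokdar11} places each new knot where the residual variance is largest, and stops when this variance is at most $\kappa^2$. The same rule is called complete pivoting in numerical linear algebra, the $P$-greedy algorithm in kernel interpolation \citep{demarchi05}, and greedy variance selection in machine learning \citep{burt20}.

Computing with a predictive process means solving linear systems in the $m\times m$ covariance matrix $K$ of the knots, or in its Cholesky factor. Smooth processes are the ones that can be approximated with few knots, but their covariance matrices are notoriously close to singular. Pivoting is the usual remedy \citep{foster09}, and \citet{tokdar11} closes with the suggestion that tolerance based stopping keeps $K$ well conditioned. The stopping rule does keep every diagonal entry of the Cholesky factor above $\kappa$. The question is whether it also keeps the smallest eigenvalue $\lmin(K)$ near $\kappa^2$.

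For general matrices it does not. The best general bound is of order $4^{-m}\kappa^2$, as an example of \citet{kahan66} shows; see \citet{higham90}. For the square-exponential covariance on a domain in $\R^p$, the number of knots grows roughly like $\{\log(1/\kappa)\}^p$. When $p\ge 2$ the general bound is therefore smaller than every power of $\kappa$. It also gets worse as the range of the covariance shrinks. Strong rank revealing factorizations avoid this loss by exchanging knots that were already chosen \citep{gu04}, which gives a different algorithm.

The other standard tool bounds $\lmin(K)$ through the minimum distance between knots \citep{schaback95,terenin24}. \citet{wenzel21} used it to prove that greedy knots are stable for covariances of finite smoothness, when the candidate set is a whole regular domain. For the square-exponential covariance on an arbitrary set, the stopping rule guarantees only a distance of order $\kappa$, and the resulting eigenvalue bound is $\exp(-C/\kappa^2)$. Stability is also known for Leja points, the analogue for polynomials in one variable \citep{taylor10,andrievskii22}. Those proofs use the product formula for Lagrange polynomials, which is not available in several variables. Much more is known about the approximation error of greedy knots \citep{devore13,santin17,jeong25,neumayer26}, but these results do not bound $\lmin(K)$ from below.

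We show that $\lmin(K)\ge\kappa^{2+o(1)}$ for the unmodified algorithm, in every fixed dimension, on every set of candidate points (Section \ref{bound}). The number of knots does not appear in the bound. The conclusion fails without pivoting, and it fails if the dimension may grow (Section \ref{need}). The main ingredient is a bound on how fast the number of knots grows as the tolerance shrinks (Section \ref{growth}), another question raised by \citet{tokdar11}. As a consequence, a single working precision serves for all the range and anisotropy parameters that a sampler may visit (Section \ref{applic}).

Several of our tools are borrowed. Determinant estimates for greedy algorithms are used as in \citet{devore13}. We localize by averaging over windows, as is done for Schr\"odinger operators \citep{simon83}. We apply the $L^2$ estimate of \citet{hormander65} with a logarithmic weight, in the manner of \citet{bombieri70} and \citet{skoda72}. What is new is the growth bound on arbitrary point sets, and its use to show that one very small eigenvalue would force more small eigenvalues than pivoting allows.

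\section{Conditioning of the predictive process}

\subsection{Definition}
\label{defn}

Let $\omega$ be a zero mean Gaussian process on a finite set $S$ of $N$ points, with covariance function $\psi$ and variances at most one. Given knots $t_1,\dots,t_m\in S$, put
\[
\xi_j(s)=\omega(s)-\ex\{\omega(s)\mid\omega(t_1),\dots,\omega(t_j)\},\qquad \xi_0=\omega,
\]
\[
\kappa_j^2=\max_{s\in S}\var\{\xi_j(s)\},\qquad \sigma_j^2=\var\{\xi_{j-1}(t_j)\}.
\]
We call $\sigma_1,\dots,\sigma_m$ the {\it pivots}. For $0<\gamma\le1$, the knots are {\it $\gamma$-greedy} if $\sigma_j\ge\gamma\kappa_{j-1}$ for all $j$. The adaptive predictive process with tolerance $\kappa$ uses $1$-greedy knots and stops at the first $m$ with $\kappa_m\le\kappa$. All its pivots therefore exceed $\kappa$. Let $K=(\psi(t_i,t_j))$, and define the kriging weights $w(s)\in\R^m$ by
\[
\ex\{\omega(s)\mid\omega(t_1),\dots,\omega(t_m)\}=\sum_{i=1}^m w_i(s)\,\omega(t_i).
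\]

We consider covariance functions
\begin{equation}
\label{class}
\psi(s,t)=\sum_{l=1}^q x_l(s)x_l(t)\,\varphi_l\{y(s)-y(t)\},\qquad \sum_{l=1}^q x_l(t)^2\le1,
\end{equation}
where the functions $x_l:S\to\R$ and $y:S\to\R^p$ are otherwise arbitrary. Each $\varphi_l$ is a stationary correlation function on $\R^p$ with spectral density $e^{-\Phi_l}$. We assume that, for some $\alpha\ge1$ and $c_0\ge1$ and all $u,u'\in\R^p$,
\begin{equation}
\label{spec}
\begin{gathered}
\Phi_l(u)\ge \|u\|^\alpha/c_0-c_0,\\
|\Phi_l(u)-\Phi_l(u')|\le c_0\|u-u'\|(1+\|u\|+\|u'\|)^{\alpha-1}.
\end{gathered}
\end{equation}

The square-exponential correlation satisfies (\ref{spec}) with $\alpha=2$. The rational quadratic correlation $(1+\|h\|^2)^{-b}$, $b\ge(p+1)/2$, satisfies it with $\alpha=1$. The choice $q=1$, $y(t)=\beta^{1/2}Qt$ gives the family
\begin{equation}
\label{family}
\psi(s,t)=x(s)x(t)\exp(-\beta\|Q(s-t)\|^2)
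\end{equation}
of \citet{tokdar11}. Here $Q$ may be any matrix, and $p$ may be taken to be its rank. A nonlinear $y$ gives deformation models. Varying coefficient models have $q>1$, and then $c_0$ depends on the ratios of the ranges of the $q$ components.

\subsection{Conditioning bound}
\label{bound}

\begin{thm}
\label{main}
Assume (\ref{class}) and (\ref{spec}). There is a constant $C$, depending only on $p,q,\alpha,c_0$ and $\gamma$, with the following property. For $0<\kappa\le 1$ put
\[
L=\max\{3,\log(1/\kappa)\},\qquad \Gamma(\kappa)=\exp\left\{C L^{\frac{p+1}{p+2}}(\log L)^2\right\}.
\]
If the knots are $\gamma$-greedy and all pivots are at least $\kappa$, then
\begin{enumerate}
\item[(i)] $\lmin(K)\ge\kappa^2/\Gamma(\kappa)$;
\item[(ii)] $\|w(s)\|\le\Gamma(\kappa)$ for every $s\in S$, where $\|\cdot\|$ is the Euclidean norm.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{appndx}. Since $\Gamma(\kappa)=\kappa^{-o(1)}$ as $\kappa\to0$, part (i) says that $\lmin(K)\ge\kappa^{2+o(1)}$. The exponent 2 cannot be lowered, because $\lmin(K)\le\sigma_m^2$ for any knots. The pivots of $1$-greedy knots do not increase, so for them
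\[
\sigma_m^2/\Gamma(\sigma_m)\le\lmin(K)\le\sigma_m^2.
\]
The last pivot, which the algorithm has already computed, thus determines the smallest eigenvalue up to a subpolynomial factor. The condition number of $K$ is at most $m\kappa^{-2-o(1)}$. By part (ii), the Lebesgue constant $\max_s\sum_i|w_i(s)|$ is at most $m^{1/2}\kappa^{-o(1)}$.

The function $\Gamma$ does not depend on $S$, $N$, $m$, $y$ or the $x_l$. The candidate points may be tightly clustered, or lie close to a curve or a surface. For the family (\ref{family}), one bound holds for all $\beta$, all $x$, and all $Q$ of rank at most $p$.

\subsection{Need for pivoting and for a fixed dimension}
\label{need}

Large pivots alone are not enough. Take $\psi(s,t)=\exp\{-(s-t)^2/2\}$ and the knots $h,2h,\dots,mh$ in this order, with $h\le 1$. Then $K$ is a Toeplitz matrix with symbol
\[
f(\theta)=\frac{\sqrt{2\pi}}{h}\sum_{l=-\infty}^\infty\exp\left\{-\frac{(\theta+2\pi l)^2}{2h^2}\right\}.
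\]
The squared pivots are at least the geometric mean of $f$, and $\lmin(K)\to\min f$ as $m\to\infty$ \citep{grenander58}. The geometric mean is at least $\kappa^2:=\exp\{-\pi^2/(6h^2)\}$, whereas $f(\pi)=O(\kappa^6/h)$. So without pivoting the smallest eigenvalue can be as small as $\kappa^{6-o(1)}$.

Nor can the bound be uniform in the dimension. Let $R$ be the $p\times p$ upper triangular matrix of Kahan type with $R_{ii}=4^{-i}$ and $R_{ij}=-4^{-i}/2$ for $j>i$. Pivoting on $R'R$ keeps the natural order, and each squared pivot is more than twice every competing residual variance. Direct inversion gives $p^{-2}36^{-p}\le\lmin(R'R)\le C\,36^{-p}$.

Now let $\psi(s,t)=\exp(-\|s-t\|^2/2)$. Let $S$ consist of the origin, taken as the first knot, and the columns of $\epsilon R$, where $\epsilon=100^{-p}$. The conditional covariance given $\omega(0)$ is $\epsilon^2R'R+O(\epsilon^4)$ entrywise. As $p\to\infty$, it equals $\{1+o(1)\}\epsilon^2R'R$ in the sense of quadratic forms. The smallest pivot is then $\kappa\sim400^{-p}$, and $\lmin(K)\le C(4/9)^p\kappa^2\le\kappa^{2.1}$ for large $p$.

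\section{Knots and tolerance}
\label{growth}

\subsection{Growth bound}

Let $m(\kappa)$ be the number of knots used by the adaptive predictive process at tolerance $\kappa$. For the square-exponential covariance on a fixed regular domain, \citet{santin17} proved that $m(\kappa)=O[\{\log(1/\kappa)\}^p]$, with a constant depending on the domain and the range. We need a relative bound, which stays informative when the points fill only a thin part of the domain.

\begin{thm}
\label{knots}
Let $\psi(s,t)=\exp\{-\|y(s)-y(t)\|^2/2\}$, where $y:S\to\R^p$ is arbitrary. There is a constant $C_p$, depending only on $p$, such that
\[
m(\kappa^j)\le C_p\,j^{p+1}\,m(\kappa)\qquad\text{for all } 0<\kappa\le10^{-3},\ j\ge1.
\]
\end{thm}

The proof is in Appendix \ref{appndx}. A pilot run at a coarse tolerance thus bounds the number of knots at every finer one, up to a constant that depends only on the dimension. The theorem is an approximate counterpart of a classical fact about Hilbert functions. On any subset of $\R^p$, the polynomials of degree $jn$ span a space of dimension at most $O(j^p)$ times that spanned by the polynomials of degree $n$. Here exact rank is replaced by numerical rank, and the degree by the number of digits.

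\subsection{From growth to conditioning}

We outline how this leads to Theorem \ref{main}. Pivoting bounds the entries of the normalized Cholesky factor, whose determinant is one. Hence, among any $n$ knots, at most about $n(\log n)/b$ eigenvalues lie below $\kappa^2e^{-b}$. This does not exclude a single very small eigenvalue, and that is what occurs in Kahan's example.

Under (\ref{spec}), such an eigenvalue cannot occur alone. If $\sum_ic_i\omega(t_i)$ has very small variance, then so does $\sum_ic_ig(t_i)\omega(t_i)$ for every slowly varying analytic function $g$. The knots that carry $c$ have nearly full rank at high accuracy. By the growth bound, they still have fairly large rank at a much lower accuracy and a much longer range. There are therefore many independent choices of $g$, and they produce too many small eigenvalues.

\section{Application to Bayesian computation}
\label{applic}

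\subsection{Finite precision}

A Markov chain sampler repeats the factorization at every proposed value of the covariance parameters. We would like one working precision to be safe for all of them. Let $\Psi$ be the $N\times N$ covariance matrix on $S$. We say that a run has {\it backward error} $\eta$ if, at each step, the residual variances that it uses are the exact Schur complements of some symmetric matrix within $\eta$ of $\Psi$ in every entry. This is the usual model for rounding error, with $\eta$ of order $m$ times the unit roundoff \citep{higham90}.

\begin{cor}
\label{precision}
Assume (\ref{class}) and (\ref{spec}), and let $\Gamma=\Gamma(\kappa/2)$ be as in Theorem \ref{main} with $\gamma=1/2$. Consider the first $m$ steps of a run with tolerance $\kappa\le1$ and backward error
\[
\eta\le\frac{\kappa^2}{12(m+1)\Gamma^3}.
\]
Every residual variance computed in these steps is within $\kappa^2/4$ of the true residual variance for the same knots. The knots satisfy $\lmin(K)\ge\kappa^2/(4\Gamma)$. If the run stops at step $m$, then $\kappa_m^2\le5\kappa^2/4$.
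\end{cor}

The proof is in Appendix \ref{appndx}. In this model, $\{2+o(1)\}\log_2(1/\kappa)+O(\log m)$ bits suffice, uniformly over the family (\ref{family}). The leading term is the number of bits needed merely to distinguish $1-\kappa^2$ from $1$.

\subsection{Rank selection}

The number of knots is often read as the numerical rank of $\Psi$. Theorem \ref{main} justifies this without any assumption on how regularly the eigenvalues decay. Let $\lambda_j(\Psi)$ be the $j$-th largest eigenvalue. For $1$-greedy knots with $\kappa_m>0$,
\[
\kappa_m^2/\Gamma(\kappa_m)\le\lambda_{m+1}(\Psi)\le(N-m)\kappa_m^2.
\]
The upper bound follows by taking the trace of the residual covariance. For the lower bound, note that the first $m+1$ pivots are at least $\kappa_m$, and apply Theorem \ref{main} and eigenvalue interlacing.

\section{Discussion}

We have shown that pivoting with tolerance based stopping controls the conditioning of the predictive process, for the square-exponential covariance and its relatives in any fixed dimension. No separation condition, knot exchange or added nugget is needed, and nothing is assumed about the locations of the data.

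The result identifies the exponent of the tolerance. The constants in our proof are large, so it should not be used as a numerical certificate at a particular tolerance. We have not determined the true order of $\Gamma$, and we do not claim that the power $p+1$ in Theorem \ref{knots} is optimal.

Two cases of practical interest are not covered. Mat\'ern covariances do not satisfy (\ref{spec}). For sums of components with different ranges, the constants depend on the ratios of those ranges. In both cases the multipliers that preserve a small variance vary too slowly for our argument.

\appendix
\section{Technical details}
\label{appndx}

For a positive semidefinite matrix $G$, let $\cN(G,\tau)$ be the number of its eigenvalues that exceed $\tau$. We write $G[J]$ for the principal submatrix on an index set $J$, $\circ$ for the entrywise product, and $\preceq$ for the semidefinite order.

\subsection{Growth of the numerical rank}

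For $a>0$, let $\cF_a$ be the Hilbert space of entire functions on $\CC^p$ with finite norm
\[
\|f\|^2=(a/\pi)^p\int_{\CC^p}|f(z)|^2e^{-a|z|^2}dz.
\]
It contains unit vectors $e_z$ such that $\langle f,e_z\rangle=f(z)e^{-a|z|^2/2}$. They satisfy $|\langle e_z,e_\zeta\rangle|=e^{-a|z-\zeta|^2/2}$. For real points $y_1,\dots,y_n$, the Gram matrix of the $e_{y_i}$ is
\[
G_a=\big(\exp\{-a\|y_i-y_j\|^2/2\}\big).
\]
Let $r_a(\tau)$ be the least dimension of a subspace $V\subset\cF_a$ with $\mathrm{dist}(e_{y_i},V)^2\le\tau$ for all $i$. Then
\begin{equation}
\label{ranks}
\cN(G_a,n\tau)\le r_a(\tau)\le\cN(G_a,\tau).
\end{equation}
The first inequality holds because the eigenvalues after the $r_a(\tau)$ largest have sum at most $n\tau$. For the second, let $V$ be spanned by the leading singular vectors of the map $c\mapsto\sum_ic_ie_{y_i}$.

We use the following case of Theorem $2.2.1'$ of \citet{hormander65}. Suppose that $k>0$ and that $\phi(z)-k|z|^2$ is plurisubharmonic on $\CC^p$. If $\vartheta$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\vartheta|^2e^{-\phi}<\infty$, then there is a function $f$ with
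\begin{equation}
\label{horm}
\bar\partial f=\vartheta,\qquad \int|f|^2e^{-\phi}\le\frac1k\int|\vartheta|^2e^{-\phi}.
\end{equation}

\begin{lem}
\label{doubling}
For any points $y_1,\dots,y_n\in\R^p$, and any $a>0$, $0<\tau\le10^{-6}$ and real $k\ge2p$,
\[
r_{2ka}(\tau^{k/4})\le144\cdot2^p\,k^{p+1}\,r_a(\tau).
\]
\end{lem}

\begin{proof}
After rescaling we may take $a=1$. Let $V\subset\cF_1$ be a subspace of dimension $h=r_1(\tau)$ as in the definition. With $P$ denoting orthogonal projection, put
\[
\rho(z)=\|P_Ve_z\|,\qquad B(z)=1-\rho(z)^2=\|P_{V^\perp}e_z\|^2.
\]
Then $B(y_i)\le\tau$. Expanding in an orthonormal basis of $V$ gives $\int\rho^2=\pi^ph$. If $(f_l)$ is an orthonormal basis of $V^\perp$, then $|z|^2+\log B(z)=\log\sum_l|f_l(z)|^2$, which is plurisubharmonic. Both $\rho$ and $B^{1/2}$ are $1$-Lipschitz, because
\[
\min_\theta\|e_z-e^{i\theta}e_\zeta\|^2=2-2e^{-|z-\zeta|^2/2}\le|z-\zeta|^2.
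\]

Let $\Omega=\{\rho\ge1/(2\sqrt k)\}$. Its volume is at most $4k\pi^ph$. Define the cutoff
\[
\chi=\min\{1,\max(0,2-2\sqrt k\rho)\}.
\]
Then $\chi=1$ off $\Omega$, and $|\bar\partial\chi|^2\le k1_\Omega$ almost everywhere. On the support of $\chi$ we have $B^{-k}\le(1-1/k)^{-k}\le4$. Put
\[
\phi(z)=2k|z|^2+k\log B(z),
\]
so that $\phi-k|z|^2$ is plurisubharmonic. For the rest of the proof, $\|\cdot\|$ denotes the integral norm of $\cF_{2k}$, applied also to functions that are not entire. We write $\|\cdot\|_\Omega$ when the integral is restricted to $\Omega$, and $\|\cdot\|_\phi$ when the weight $e^{-2k|z|^2}$ is replaced by $e^{-\phi}$. Since $B\le1$, we have $\|\cdot\|\le\|\cdot\|_\phi$.

Given $g\in\cF_{2k}$, let $f$ be the solution of $\bar\partial f=g\,\bar\partial\chi$ with least $\|f\|_\phi$. It depends linearly on $g$, and (\ref{horm}) gives $\|f\|_\phi\le2\|g\|_\Omega$. The function $\tilde g=\chi g-f$ is entire, and
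\begin{equation}
\label{tilde}
\|\tilde g-g\|\le3\|g\|_\Omega,\qquad\|\tilde g\|_\phi\le2\|g\|+2\|g\|_\Omega.
\end{equation}

The quadratic form $\|g\|_\Omega^2$ on $\cF_{2k}$ has trace $(2k/\pi)^p\,\mathrm{vol}(\Omega)\le4\cdot2^pk^{p+1}h$. Hence $\|g\|_\Omega\le\|g\|/6$ on a closed subspace $\cW$ of codimension at most $144\cdot2^pk^{p+1}h$. Consider the operator that sends $g$ to $\tilde g$ on $\cW$ and is the identity on $\cW^\perp$. By (\ref{tilde}) it is within $1/2$ of the identity, so it is invertible. The image $\tilde\cW$ of $\cW$ is therefore closed and has the same codimension. Again by (\ref{tilde}),
\[
\|\tilde g\|_\phi\le3\|g\|\le6\|\tilde g\|,\qquad\tilde g\in\tilde\cW.
\]

Let $y$ be one of the $y_i$. The ball of radius $\sqrt\tau$ about $y$ in $\CC^p$ has volume $\pi^p\tau^p/p!$, and $B\le4\tau$ on it. The mean value inequality for $\zeta\mapsto\tilde g(y+\zeta)e^{-2ky\cdot\zeta}$ gives
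\[
|\tilde g(y)|^2e^{-2k|y|^2}\le\frac{e^{2k\tau}p!}{(2k\tau)^p}\,(4\tau)^k\,\|\tilde g\|_\phi^2\le36\cdot5^k\tau^{k-p}\|\tilde g\|^2\le\tau^{k/4}\|\tilde g\|^2.
\]
In the last step we used $k-p\ge k/2$ and $36\cdot5^k\le30^k\le\tau^{-k/4}$. So in $\cF_{2k}$ every $e_{y_i}$ has squared distance at most $\tau^{k/4}$ from $\tilde\cW^\perp$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{knots}]
Apply the above to the points $y(s)$, $s\in S$. Taking $V$ to be the span of the vectors at the knots shows that $r_1(\kappa^2)\le m(\kappa)$. Choose $k_0\ge 2p$, depending only on $p$, so that $4(2k)^{p/2}\le10^{3k/4}$ for all $k\ge k_0$. Put $k=\max(16j,k_0)$. By Lemma \ref{doubling},
\[
r:=r_{2k}(\kappa^{k/2})\le144\cdot2^pk^{p+1}m(\kappa).
\]
It suffices to show that $m(\kappa^j)<2r$. Suppose not, and let $J$ index the first $2r$ knots. Their pivots exceed $\kappa^j$, so $\det G_1[J]>\kappa^{4jr}\ge\kappa^{kr/4}$.

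Comparing spectral densities gives $G_1\preceq(2k)^{p/2}G_{2k}$. So the $r$ smallest eigenvalues of $G_1[J]$ have mean at most $2(2k)^{p/2}\kappa^{k/2}$. The $r$ largest have mean at most $2$, since the trace is $2r$. Therefore
\[
\det G_1[J]\le\{4(2k)^{p/2}\kappa^{k/2}\}^r\le\kappa^{kr/4},
\]
a contradiction.
\end{proof}

\subsection{The smallest eigenvalue}

\begin{proof}[Proof of Theorem \ref{main}(i)]
The constants $C$ below depend only on $p,q,\alpha,c_0,\gamma$, and may change from line to line. Lowering $\kappa$ weakens the hypothesis. So we may assume that $L=\log(1/\kappa)$ is large in terms of the same quantities, and enlarge $C$ at the end to cover the remaining $\kappa$.

\medskip\noindent{\it Step 1: few eigenvalues are small.}
Write $K=U'\Delta^2U$, where $\Delta=\mathrm{diag}(\sigma_1,\dots,\sigma_m)$ and $U$ is upper triangular with unit diagonal. For $i<j$,
\[
|U_{ij}|=\frac{|\cov\{\xi_{i-1}(t_i),\xi_{i-1}(t_j)\}|}{\sigma_i^2}\le\frac{\kappa_{i-1}}{\sigma_i}\le\frac1\gamma.
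\]
Let $J$ be any set of $n$ indices, and let $c$ be supported on $J$. Dropping the rows outside $J$ in $c'Kc=\|\Delta Uc\|^2$ gives
\begin{equation}
\label{KU}
K[J]\succeq\kappa^2U[J]'U[J].
\end{equation}
The matrix $U[J]$ has determinant one and norm at most $n/\gamma$. So for every $b>0$,
\begin{equation}
\label{few}
\#\{\text{singular values of }U[J]\text{ that are at most }e^{-b}\}\le\frac{n\log(n/\gamma)}{b}.
\end{equation}
Take $b=L$. Whenever $1\le n\le L^C$, it follows that
\begin{equation}
\label{half}
\cN(K[J],e^{-4L})>n/2.
\end{equation}

\medskip\noindent{\it Step 2: two comparisons.}
Put $\varrho=L^{1/\alpha-1/2}$ and $y_i=\varrho\,y(t_i)$, and let $G_a$ refer to these points. In the new coordinates, $\varphi_l$ has spectral density $F(u)=\varrho^pe^{-\Phi_l(\varrho u)}$. By (\ref{spec}), $F\le L^C$ everywhere, and
\[
F(u)\le L^C\exp(-\sqrt L\|u\|/c_0)\qquad\text{for }\|u\|\ge\sqrt L.
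\]
For $0<a\le1$, let $n_a$ be the density of $v\sim N(0,aI_p)$, so that $(F*n_a)(u)=\ex F(u-v)$. Splitting this expectation at $\|v\|=\|u\|/2$ shows that $(F*n_a)(u)\le L^C\exp(-\sqrt L\|u\|/C)$ for $\|u\|\ge2\sqrt L$. We can therefore fix a constant $A$ such that
\[
\max\{F(u),(F*n_a)(u)\}\le e^{-10L}\prod_{i=1}^p\tfrac12e^{-|u_i|}\qquad\text{for }\|u\|\ge A\sqrt L.
\]

Now let $\|u\|\le A\sqrt L$. Then $F(u)\le e^{CL}n_1(u)$. Also $F(u-v)\le F(u)\exp(C\sqrt L\|v\|)$ for every $v$. For $\|v\|\le\sqrt L$ this is the Lipschitz bound in (\ref{spec}). For larger $v$ it holds because $\Phi_l(\varrho u)\le CL$ and $\Phi_l\ge-c_0$. Here we used $\Phi_l(0)\le C$, which follows from (\ref{spec}) and $\int e^{-\Phi_l}=1$. Taking expectations gives $(F*n_a)(u)\le Ce^{CLa}F(u)$.

Let $H$ be the matrix of the correlation function $\prod_{i=1}^p(1+h_i^2)^{-1}$ at the points $y_1,\dots,y_m$. Its spectral density is $\prod_i\frac12e^{-|u_i|}$. Let $D_l=\mathrm{diag}\{x_l(t_i)\}$, so that $\sum_lD_l^2\preceq I$. Inequalities between spectral densities carry over to the matrices, and so
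\begin{equation}
\label{compare}
K\circ G_a\preceq Ce^{CLa}K+E,\qquad K\preceq e^{CL}\sum_{l=1}^qD_lG_1D_l+E,
\end{equation}
where $E=e^{-10L}\sum_lD_lHD_l$.

\medskip\noindent{\it Step 3: the local number of knots.}
Put $r=(\lfloor L\rfloor+1)^p$. We claim that every unit cube contains fewer than $2qr$ of the $y_i$, counted with multiplicity. Otherwise let $J$ index exactly $n=2qr$ of them, and move the center of the cube to the origin. Truncate the expansion
\[
e^{-\|y-y'\|^2/2}=e^{-\|y\|^2/2}e^{-\|y'\|^2/2}\sum_{j\ge0}\frac{(y\cdot y')^j}{j!}
\]
at $j\le L$. This writes $G_1[J]$ as a matrix of rank at most $r$ plus one of norm at most $\exp(-\frac12L\log L)$. Also $\|E[J]\|\le ne^{-10L}$. By (\ref{compare}), $\cN(K[J],e^{-4L})\le qr=n/2$, which contradicts (\ref{half}).

The claim implies that the row sums of $H$ are at most $L^C$. Hence $\|E\|\le e^{-9L}$, however large $m$ may be.

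\medskip\noindent{\it Step 4: rank at low accuracy.}
Let $J$ be any set of $n$ indices, $1\le n\le L^C$. By (\ref{half}) and the second inequality in (\ref{compare}), there is a constant $C_1\ge1$ with
\[
\cN(G_1[J],e^{-C_1L})\ge\frac n{2q}.
\]
From now on, fix
\[
k=\left\{\frac{L}{(\log L)^2}\right\}^{1/(p+2)},\qquad a=\frac1{2k},\qquad\tau=\exp(-8C_1L/k).
\]
For large $L$ we have $k\ge2p$, $\tau\le10^{-6}$ and $n\tau^{k/4}\le e^{-C_1L}$. Apply (\ref{ranks}) and Lemma \ref{doubling} to the points indexed by $J$. This gives
\begin{equation}
\label{many}
\cN(G_a[J],\tau)\ge\frac{n}{Ck^{p+1}}.
\end{equation}

\medskip\noindent{\it Step 5: localization.}
Let $\lambda=\lmin(K)$, let $d$ be a corresponding unit eigenvector, and put $M=K\circ G_a$. Since $|M_{ij}|\le(G_a)_{ij}$, Step 3 gives $\|M\|\le L^C$. For $z\in\R^p$, let $W_z$ be the square root of the $N(z,(4a)^{-1}I_p)$ density. Then $\int W_z(y_i)W_z(y_j)\,dz=(G_a)_{ij}$. By (\ref{compare}), the vectors $d^z$ with entries $d_iW_z(y_i)$ satisfy
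\[
\int\|d^z\|^2dz=1,\qquad\int(d^z)'Md^z\,dz=d'(K\circ G_{2a})d\le Ce^{CL/k}\lambda+e^{-9L}.
\]
Obtain $c^z$ from $d^z$ by setting to zero the entries with $\|y_i-z\|>L^2$. A Gaussian tail bound gives $\int\|d^z-c^z\|^2dz\le e^{-10L}$. Therefore
\[
\int\|c^z\|^2dz\ge\tfrac12,\qquad\int(c^z)'Mc^z\,dz\le C(e^{CL/k}\lambda+e^{-9L}).
\]
Choose a $z$ with $c^z\ne0$ at which the ratio of the second integrand to the first is at most the ratio of their integrals. Rescale $c^z$ to a vector $c$ with $\max_i|c_i|=1$. By Step 3 its support $T$ has at most $L^C$ elements. Hence
\begin{equation}
\label{delta}
\delta^2:=\kappa^{-2}c'Mc\le L^C\left(e^{CL/k}\lambda\kappa^{-2}+e^{-7L}\right).
\end{equation}

\medskip\noindent{\it Step 6: one small eigenvalue gives many.}
The sets $J_j=\{i\in T:|c_i|\ge\tau^j\}$, $j\ge0$, are nonempty and increasing. So there is a $j\le\log_2|T|$ with $|J_{j+1}|\le2|J_j|$. Put $J=J_j$, $J^+=J_{j+1}$ and $n=|J|$. We claim that
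\begin{equation}
\label{claim}
\delta>\tau^{j+1}.
\end{equation}

Suppose not. Let $Z=\mathrm{diag}(c_i:i\in T)\,G_a[T]^{1/2}$. Its $i$-th row has norm $|c_i|$. By (\ref{KU}),
\[
\|U[T]Z\|^2\le\kappa^{-2}\,\mathrm{tr}(K[T]ZZ')=\kappa^{-2}c'(K\circ G_a)c=\delta^2.
\]
Let $Z_+$ consist of the rows of $Z$ in $J^+$. Every omitted row has norm below $\tau^{j+1}$, and the entries of $U$ are at most $1/\gamma$ in absolute value. So
\begin{equation}
\label{UZ}
\|U[J^+]Z_+\|\le\delta+\gamma^{-1}|T|^{3/2}\tau^{j+1}\le L^C\tau^{j+1}.
\end{equation}

Let $h=\cN(G_a[J],\tau)$. The rows of $Z$ in $J$ have Gram matrix $(c_ic_{i'}(G_a)_{ii'})_{i,i'\in J}$, and $|c_i|\ge\tau^j$ on $J$. Hence $Z_+$ has at least $h$ singular values above $\tau^{j+1/2}$. Let $f$ lie in the span of the corresponding left singular vectors. Then $f=Z_+g$ with $\|g\|\le\tau^{-j-1/2}\|f\|$, and (\ref{UZ}) gives
\[
\|U[J^+]f\|\le L^C\tau^{1/2}\|f\|\le\tau^{1/4}\|f\|.
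\]
So $U[J^+]$ has at least $h$ singular values that are at most $\tau^{1/4}=e^{-2C_1L/k}$. Combining (\ref{many}) with (\ref{few}), and using $|J^+|\le2n$, we get
\[
\frac{n}{Ck^{p+1}}\le h\le\frac{Cnk\log L}{L}.
\]
This says that $k^{p+2}\ge L/(C\log L)$. For large $L$ it contradicts the choice of $k$, and (\ref{claim}) is proved.

Since $j\le C\log L$, (\ref{claim}) gives $\delta^2\ge\exp\{-C(L/k)\log L\}$. This is much larger than the term $L^Ce^{-7L}$ in (\ref{delta}). We conclude that
\[
\lambda\ge\kappa^2\exp\{-C(L/k)\log L\}\ge\kappa^2\exp\left\{-CL^{\frac{p+1}{p+2}}(\log L)^2\right\}.\qedhere
\]
\end{proof}

\subsection{Weights and rounding errors}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
The variables $\xi_{j-1}(t_j)$ are orthogonal, and the prediction at $s$ can be written as $\sum_jb_j\xi_{j-1}(t_j)$. For $l\ge0$, let the $l$-th block consist of the indices $j$ with $2^{-l-1}<\kappa_{j-1}\le2^{-l}$. Each block is an interval. At most $1+\log_2(1/\kappa)$ blocks are nonempty, because $\kappa_{j-1}\ge\sigma_j\ge\kappa$.

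Write the part of the prediction coming from block $l$ as $\sum_iw^{(l)}_i\omega(t_i)$. Its variance $(w^{(l)})'Kw^{(l)}$ is at most the residual variance at $s$ before the block begins, which is at most $4^{-l}$. The vector $w^{(l)}$ is supported on the knots up to the end of the block. Their pivots are at least $\max(\kappa,\gamma2^{-l-1})$. Part (i), applied to these knots, gives $\|w^{(l)}\|^2\le4\Gamma(\kappa)/\gamma^2$. Summing over the blocks,
\[
\|w(s)\|\le2\gamma^{-1}\{1+\log_2(1/\kappa)\}\,\Gamma(\kappa)^{1/2}.
\]
Enlarging the constant in the definition of $\Gamma$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{precision}]
We show by induction on $j\le m$ that the first $j$ knots are $\frac12$-greedy for $\psi$, with pivots at least $\kappa/2$. Suppose this holds for $j$. Let $K$ and $w=w(s)$ refer to these knots, so that $\lmin(K)\ge\kappa^2/(4\Gamma)$ and $\|w\|\le\Gamma$. For $b\in\R^j$,
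\[
\var\Big\{\omega(s)-\sum_ib_i\omega(t_i)\Big\}=\var\{\xi_j(s)\}+(b-w)'K(b-w).
\]
Perturbing each entry of $\Psi$ by at most $\eta$ changes this quadratic function by at most
\[
(j+1)\eta(1+\|b\|^2)\le(j+1)\eta(1+2\Gamma^2+2\|b-w\|^2).
\]
Since $2(j+1)\eta\le\lmin(K)$, the perturbed matrix of the knots is positive definite, and the computed residual variance is the minimum over $b$ of the perturbed function. By the same inequality, this minimum differs from $\var\{\xi_j(s)\}$ by at most $(j+1)\eta(1+2\Gamma^2)\le\kappa^2/4$. For $j=0$ this bound is immediate.

Let $v$ be the largest computed residual variance. If the run stops, then $v\le\kappa^2$, and so $\kappa_j^2\le5\kappa^2/4$. If it continues, then $v>\kappa^2$, and so $\sigma_{j+1}^2\ge3v/4$ and $\kappa_j^2\le5v/4$. Thus $\sigma_{j+1}\ge\max(\kappa,\kappa_j)/2$, which completes the induction.
\end{proof}

\end{document}
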